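# A SHORT PROOF OF THE SADDLE-POINT THEOREM FOR MATHESON GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Matheson game, each of two players selects a probability distribution on the nonnegative integers with a prescribed positive mean. The payoff is the expectation of a bounded kernel which is nonincreasing in the minimizer's variable and nondecreasing in the maximizer's. J. W. Wingate showed that every such game has a saddle point, by compactifying the strategy sets and applying a minimax theorem of Ky Fan.

This paper gives a short, self-contained proof which uses neither compactness nor any minimax or fixed-point theorem. After a summation by parts, the marginal values of the game are seen to be the tail probabilities of a distribution. Raising these tails until the mean is correct yields an optimal strategy.

## I. INTRODUCTION

The games considered here arose in Matheson's work [7] on missile defense. An attacker and a defender spread their weapons over a large number of identical targets, and a strategy lists the fractions of the targets that receive 0, 1, 2, . . . weapons. Matheson determined the only candidates for optimal strategies from necessary conditions. The missing existence theorem, for a wider class of payoffs, was the subject of Wingate's article [13] in the June 1974 issue of the *Naval Research Logistics Quarterly*. That theorem is proved again below, in full. Games with the same strategy sets are now known as discrete General Lotto games. Hart [4] studies the case in which the larger allocation wins, and Ahmadinejad et al. [1] compute equilibria for certain kernels depending only on the difference of the allocations.

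The notation is that of [13]. Indices run over the nonnegative integers unless other limits are shown. For $c>0$, let

$$Z_c=\Big\{z=(z_0,z_1,\ldots):\ z_n\ge 0,\quad \sum_n z_n=1,\quad \sum_n nz_n=c\Big\}.$$

This set is convex and nonempty.

DEFINITION 1: A bounded real array $p=(p_{ij})$ is a *Matheson kernel* if $p_{i+1,j}\le p_{ij}\le p_{i,j+1}$ for all $i$ and $j$.

DEFINITION 2: Let $a,b>0$, and let $p$ be a Matheson kernel. In the $(a,b,p)$ *Matheson game*, the minimizer selects $x\in Z_a$, the maximizer selects $y\in Z_b$, and the former pays the latter

$$F(x,y)=\sum_{i,j}p_{ij}x_iy_j .$$

An increasing affine change of $p$ does not affect saddle points, so it will be assumed that $0\le p_{ij}\le 1$.

The obstacle to an existence proof is that $Z_c$ is not compact: part of the mean can escape to infinity. Wingate's proof, the only published proof of the general theorem known to me, has four stages. He determines the closure of $Z_c$ in the product topology, proves that $F$ is jointly continuous on the product of the closures, invokes Fan's minimax theorem [2], and returns to the original sets by dominance. The argument can be abbreviated by quoting more, for instance Prokhorov's compactness criterion and Sion's theorem [12], but the saddle point still comes from a quoted minimax theorem.

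The proof given here drops the first three stages and treats one player at a time. Its starting point is that a bounded monotone sequence has summable increments. The payoff is therefore the pairing of a summable sequence with the tail probabilities of the maximizer's strategy, and suitable tails can be found one after another as slopes of convex functions of a real variable. The only theorem about convexity that is assumed is that such a function lies above its right-hand tangent lines.

THEOREM (Wingate): For all $a,b>0$ and every Matheson kernel $p$, there are $x^*\in Z_a$ and $y^*\in Z_b$ such that

$$F(x^*,y)\le F(x^*,y^*)\le F(x,y^*)\qquad\text{for all }x\in Z_a,\ y\in Z_b .$$

## II. PROOF OF THE THEOREM

Let $\ell^1$ be the space of real sequences $u$ with $\|u\|=\sum_k|u_k|<\infty$, and let $e_0,e_1,\ldots$ be its unit vectors. For $u\in\ell^1$ and a bounded sequence $s$, write $\langle u,s\rangle=\sum_k u_ks_k$.

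Two immediate properties of infima will be used. Suppose that $f(u,w)$ is jointly convex, with $w$ ranging over a convex set, and is 1-Lipschitz in $u$ for each $w$. If $\inf_w f(u,w)$ is finite at one point $u$, then it is everywhere finite and 1-Lipschitz. It is also convex, as one sees by mixing nearly minimizing values of $w$.

LEMMA 1: If $V:\ell^1\to\mathbb R$ is convex and 1-Lipschitz, there is a bounded sequence $s$ such that

$$\langle u,s\rangle\le V(u)-V(0)\qquad\text{for all }u\in\ell^1. \tag{1}$$

PROOF: Let $E_n$ be the span of $e_0,\ldots,e_{n-1}$, with $E_0=\{0\}$. Suppose that $s_0,\ldots,s_{n-1}$ have been chosen so that (1) holds on $E_n$. For real $r$ put

$$\varphi(r)=\inf_{w\in E_n}\Big[V(w+re_n)-V(0)-\sum_{k<n}w_ks_k\Big].$$

Then $\varphi(0)=0$, so $\varphi$ is convex and 1-Lipschitz. Let $s_n$ be its right derivative at 0. Then $|s_n|\le1$, and $rs_n\le\varphi(r)$ for all $r$, which is (1) on $E_{n+1}$. Thus (1) holds for all finitely supported $u$, and by continuity for all $u\in\ell^1$. ∎

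LEMMA 2: Let $a,b>0$, let $p_{ij}\in[0,1]$ be nondecreasing in $j$, and put

$$v=\inf_{x\in Z_a}\ \sup_{y\in Z_b}F(x,y).$$

Then some $y^*\in Z_b$ satisfies $F(x,y^*)\ge v$ for all $x\in Z_a$.

PROOF: (a) *Summation by parts.* Describe $y\in Z_b$ by its tails $t_k=\sum_{j\ge k}y_j$. Since $\sum_{k\ge1}t_k=\sum_j jy_j$, this identifies $Z_b$ with

$$T=\Big\{t:\ 1=t_0\ge t_1\ge\cdots\ge0,\quad \sum_{k\ge1}t_k=b\Big\},$$

the inverse being $y_j=t_j-t_{j+1}$. For $x\in Z_a$ put

$$d_k(x)=\sum_i x_i\,(p_{ik}-p_{i,k-1}),\qquad\text{where }p_{i,-1}=0 .$$

These numbers are nonnegative and affine in $x$, and $\sum_{k\le j}d_k(x)=\sum_ix_ip_{ij}\le1$. Hence $d(x)\in\ell^1$, and rearranging nonnegative terms gives

$$F(x,y)=\sum_j y_j\sum_{k\le j}d_k(x)=\langle d(x),t\rangle. \tag{2}$$

(b) *Marginal values.* For $u\in\ell^1$ define

$$h(u)=\sup_{t\in T}\,\langle u,t\rangle,\qquad V(u)=\inf_{x\in Z_a}h\big(d(x)+u\big).$$

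The function $h$ is convex, subadditive and 1-Lipschitz, and $V(0)=v$ by (2). So $V$ is convex and 1-Lipschitz, and Lemma 1 provides a sequence $s$.

Since $V(-d(x))\le h(0)=0$, the choice $u=-d(x)$ in (1) gives

$$\langle d(x),s\rangle\ge v\qquad\text{for all }x\in Z_a. \tag{3}$$

Since $V(u)\le v+h(u)$ by subadditivity, (1) also gives

$$\langle u,s\rangle\le h(u)\qquad\text{for all }u\in\ell^1. \tag{4}$$

In (4) take, in turn, $u=\pm e_0$, $\ u=e_{k+1}-e_k$, $\ u=-e_k$ and $u=e_1+\cdots+e_n$. The result is

$$1=s_0\ge s_1\ge\cdots\ge0,\qquad \sum_{k\ge1}s_k\le b .$$

(c) *Raising the tails.* Fix an integer $m\ge b$, and obtain $s'$ from $s$ by replacing $s_1,\ldots,s_m$ by 1. Then $s'$ is nonincreasing, $s'\ge s$ termwise, and $b\le\sum_{k\ge1}s'_k<\infty$. Some convex combination $t$ of $s$ and $s'$ therefore lies in $T$, and $t\ge s$. Let $y^*\in Z_b$ have tails $t$. As $d(x)\ge0$, (2) and (3) yield

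$$F(x,y^*)=\langle d(x),t\rangle\ge\langle d(x),s\rangle\ge v .\qquad ∎$$

PROOF OF THE THEOREM: Take $v$ and $y^*$ from Lemma 2. The kernel $1-p_{ij}$ is nondecreasing in $i$, so the lemma applies to it with the players exchanged. It gives $x^*\in Z_a$ such that, for all $y\in Z_b$,

$$F(x^*,y)\le\sup_{y'\in Z_b}\ \inf_{x'\in Z_a}F(x',y')\le v,$$

where the last step is the trivial inequality $\sup\inf\le\inf\sup$. Thus $F(x^*,y)\le v\le F(x,y^*)$ for all $x\in Z_a$ and $y\in Z_b$. Setting $x=x^*$ and $y=y^*$ shows that $v=F(x^*,y^*)$. ∎

The construction has a plain meaning in the missile-defense problem. Suppose that the defender earns a bonus $u_k$ at each target to which he assigns at least $k$ interceptors. Then $V(u)$ is the upper value, per target, of the altered game. The marginal worth $s_k$ of the $k$th bonus tells him what fraction of the targets should receive at least $k$ interceptors. By (4) he can afford this plan, and by (3) it secures $v$. Step (c) assigns any interceptors left over.

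## III. EXTENSIONS

Lemma 2 makes no assumption about how $p_{ij}$ varies with $i$. Consequently, for any bounded kernel that is nondecreasing in $j$, the game on $Z_a\times Z_b$ has a value and the maximizer has an optimal strategy.

Wingate [13, §III] also discusses Schreiber's continuous version of the game. The strategies are probability measures $\xi$ and $\eta$ on $[0,\infty)$ with means $a$ and $b$. The payoff is $\iint p(\alpha,\beta)\,d\xi(\alpha)\,d\eta(\beta)$, where $p$ is bounded, nonincreasing in $\alpha$ and nondecreasing in $\beta$. He obtains a saddle point when $p$ extends continuously to $[0,\infty]^2$. The method of section II shows that *continuity on $[0,\infty)^2$ is enough.*

To see this, note that $g_\xi(\beta)=\int p(\alpha,\beta)\,d\xi(\alpha)$ is continuous, bounded and nondecreasing, and so belongs to $C[0,\infty]$. On that space, with the supremum norm, put

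$$h(u)=\sup_\eta\int u\,d\eta,\qquad V(u)=\inf_\xi h(g_\xi+u).$$

Again $V$ is convex and 1-Lipschitz. Two standard facts take the place of Lemma 1. A continuous convex function $V$ on a normed space satisfies $V-V(0)\ge L$ for some continuous linear functional $L$ (Hahn–Banach). Every such functional on $C[0,\infty]$ is integration against a finite signed Borel measure $\sigma$ (Riesz).

Exactly as in (3) and (4), $\int g_\xi\,d\sigma\ge V(0)$ for all $\xi$, and $\int u\,d\sigma\le h(u)$ for all $u$. Testing with nonpositive $u$, with $u=\pm1$ and with $u(\beta)=\min(\beta,n)$ shows that $\sigma$ is a probability measure with no mass at $\infty$ and with mean $c\le b$. Its translate by $b-c$ has mean $b$ and still secures $V(0)$, since each $g_\xi$ is nondecreasing. Exchanging the players completes the proof as before.

This covers the missile-defense kernel $p(\alpha,\beta)=q_1^{\min(\alpha,\beta)}q_0^{\max(\alpha-\beta,0)}$ for $0<q_0\le q_1\le1$, including the case $q_0<q_1=1$ excluded in [13]. For $q_0=0$ the kernel is discontinuous, and no claim is made about the continuous game.

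## IV. ACKNOWLEDGEMENTS

The theorem is Wingate's, and step (c) is his dominance argument [13, Lemma 3] recast in terms of tails. Lemma 1 is the classical existence of a subgradient, proved by the one-dimensional extension step of the Hahn–Banach theorem, which goes back to Helly [5]. The link between optimal strategies and derivatives of the value was found for matrix games by Gross [3] and Mills [9], and perturbation as a route to duality is developed by Rockafellar [10]. Inequalities (3) and (4) have the form of the Mazur–Orlicz theorem [8], whose use in minimax theory is associated with König [6] and Simons [11]. What is added here is the application of these ideas to increments and tails, where the supporting functional is already a distribution and the strategy sets need no compactification.
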